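# Discover a Depth k Local Causal Network with Θ(n(k + log n)) Independence Tests when Markov Blankets Are Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many conditional independence tests, each between two variables, are needed to discover the causal network within distance $k$ of a target among $n$ variables. We assume faithfulness, correct tests and Markov blankets of at most $\Delta$ nodes, and we allow latent confounders and selection bias. Our algorithm returns the local network, with every orientation that global learning would find, after $2kn+O(\Delta n\log n+\Delta2^\Delta n)$ tests. The size of the local network, which can be exponential in $k$, does not enter the bound. For $4\le\Delta\le n/2$ and $k\le n$, every algorithm needs $\Omega(n(k+\log n+\Delta2^\Delta))$ tests in the worst case. For fixed $\Delta\ge4$ and $k\le n$, the optimal number is therefore $\Theta(n(k+\log n))$.

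**Keywords:** Causal network, Local structural learning, Latent variables, Query complexity

## 1. Introduction

A study often concerns one variable and the causes and effects within a few steps of it. Extending Yin et al. (2008), Zhou et al. (2010) gave an algorithm for this problem with a prescribed depth $k$. For a faithful directed acyclic graph (DAG) and correct tests, they proved that it finds the local edges and orients them as in the global equivalence class. Other local algorithms for DAGs include those of Wang et al. (2014), Gupta et al. (2023) and Loranchet and Assaad (2025). For depth 1, the guarantee has been extended to latent variables (Xie et al., 2024), selection bias (Li et al., 2026a) and cycles (Li et al., 2026b). The last of these papers bounds the cost by $O(rn)$ tests for bounded Markov blankets, where $r$ is the number of nodes visited. But $r$ can equal $n$, and $\Theta(n^2)$ tests already suffice to learn the whole network (Mokhtarian et al., 2021; Akbari et al., 2021). Franquesa Monés et al. (2026) give further bounds for global learning.

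In this paper, we strengthen the theorem of Zhou et al. in three ways. First, we recover the depth $k$ network with $O(n(k+\log n))$ tests when Markov blankets are bounded. Each further layer adds only $2n$ to the bound, however many nodes it contains. Second, the guarantee holds with latent confounders and selection bias, and it covers every node joined to the target by a path with fewer than $k$ colliders, whatever the length of that path. Third, we prove a matching lower bound at every depth.

Several ingredients come from earlier work. Our procedures Link and Grow adapt the binary searches used to solve the task "Natural Park" (Japanese Olympiad in Informatics, 2017), in which a connected undirected graph is reconstructed from connectivity queries. Those queries are monotone and independence tests are not, which is the main difficulty here. We recognize non-sinks by a case of the minimal independence rule of Claassen and Heskes (2011), and blanket members by total conditioning (Pellet and Elisseeff, 2008). Restricting orientation to possible ancestors follows Schubert et al. (2025) and the stop rules of the local algorithms above. The term $\Delta2^\Delta n$ of our lower bound adapts the clique construction of Mokhtarian et al. (2021).

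Section 2 presents the algorithm, and Section 3 states the theorems. Section 4 compares the algorithm with earlier ones, and Section 5 concludes. The proofs are in the Appendix.

## 2. Learning a local structure one layer at a time

Let $U$ be the set of $n$ observed variables and $T\in U$ the target. The causal structure is a maximal ancestral graph (MAG) $G$ on $U$, with edges →, ↔ and — (Richardson and Spirtes, 2002). DAGs are the special case with only directed edges. The partial ancestral graph (PAG) of $G$ shows the tails and arrowheads common to all MAGs equivalent to $G$, and has circles elsewhere. The *depth $k$ local network* is the subgraph of the PAG induced by the nodes within distance $k$ of $T$.

A *collider path* is a path whose interior nodes are all colliders; a single edge counts. The Markov blanket $MB(x)$ consists of the nodes joined to $x$ by a collider path. We let $\Delta\ge1$ bound the sizes of all blankets. A *sink* is a node at which no edge has a tail. A *test* asks whether $x\perp y\mid Z$ for two nodes $x,y$. By convention, $x$ and $y$ are deleted from $Z$ if they occur in it. Answers are stored, so no test is repeated.

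The algorithm builds growing sets $D_0,D_1,\dots$ around $T$. For each $D_j$ it chooses a conditioning set $L_j$ that opens the colliders of $D_j$ without cutting its neighbors off from $T$. One test against $T$ then decides whether a node belongs to $D_{j+1}$.

Pairs known to lie in each other's blankets are stored as the edges of an undirected graph $F$. We write $N(y)$ for the neighbors of $y$ in $F$, put $N[y]=N(y)\cup\{y\}$, and extend this notation to sets by union. We also keep a set $K\ni T$ that is connected in $F$ and has no sink other than possibly $T$. Three procedures are used.

**Bisect**$(y,x,Z,Z^+)$ requires $Z\subseteq Z^+$, $y\not\perp x\mid Z$ and $y\perp x\mid Z^+$. Order $Z^+\setminus(Z\cup\{x,y\})$. By binary search on its prefixes, return a set $Z'\supseteq Z$ and a node $w$ with $Z'\cup\{w\}\subseteq Z^+$, $y\not\perp x\mid Z'$ and $y\perp x\mid Z'\cup\{w\}$.

**Link**$(y)$ examines each component of $F[K\setminus N[y]]$. Order the component as $c_1,\dots,c_m$ so that every prefix is connected, with $c_1=T$ if it contains $T$. Test whether $y\not\perp c_1\mid U\setminus\{c_2,\dots,c_i\}$ for $i=m$. If so, find the least such $i\geq 1$ by binary search, add the edge $yc_i$ to $F$, and return.

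**Grow**$(y,x,Z)$ requires $y\not\perp x\mid Z$. While $y\perp x\mid Z\cup(U\setminus K)$, do the following.

- Obtain $(Z',w)$ from Bisect$(y,x,Z,Z\cup(U\setminus K))$, and call Grow$(w,x,Z'\cup\{y\})$.
- If $N(w)\cap K=\emptyset$, call Link$(w)$. If this set is still empty, add $x$ to $K$ and $wx$ to $F$.
- Add $w$ to $K$.

---

**Algorithm 1: Layerwise learning around $T$ to depth $k$**

**Part 1: Find the layers and their Markov blankets.**

1. **Initialization:** $F$ has no edges, $K=D_0=L_0=\{T\}$ and $Done=\emptyset$.

**Repeat** for stages $j=1,2,\dots$

2. Set $D_j=\{T\}\cup\{y\neq T: y\not\perp T\mid L_{j-1}\}$.
3. Call $(y,x)$ a *candidate* if $y\in D_j\setminus Done$, $x\notin N[y]$, and either $x=T$ or $N(x)\cap N(y)\ne\emptyset$. As long as one of the following applies to some candidate, carry it out.
   - If $y\not\perp x\mid U$, add $yx$ to $F$.
   - Otherwise, if $y\not\perp x\mid Z$ for $Z=L_{j-1}\cup N(y)$, call Grow$(y,x,Z)$ and then Link$(y)$.
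4. Set $L=L_{j-1}\cup(D_j\setminus D_{j-1})$. For each $y\in D_j\setminus\{T\}$, while $y\perp T\mid L$, remove from $L$ the node returned by Bisect$(y,T,L_{j-1},L)$.
5. For each $y\in D_j\setminus D_{j-1}$ and each $Z\subseteq N(y)$, if $Z\subseteq L$ and $y\perp T\mid L_{j-1}\cup Z$, remove from $L$ the node returned by Bisect$(y,T,L_{j-1},L_{j-1}\cup Z)$.
6. Set $L_j=L$. Add to $Done$ every $y$ with $N[y]\subseteq D_{j-1}$.

**Until** $j\ge k+1$ and $N[D_{k+1}]\subseteq Done$.

**Part 2: Find and orient the edges.**

7. Set $S=N[D_{k+1}]$. For distinct $x,y\in S$ with $y\notin N(x)$, record $N(x)$ as their separator. If $y\in N(x)$, search the subsets of $N(x)\setminus\{y\}$ for a separator, and make $x,y$ adjacent if there is none.
8. Apply the orientation rules R0–R10 of Zhang (2008) to this graph on $S$.

**Return** the subgraph induced by $D_k$.

---

**Example.** Let $G$ have the edges $T\to a\to b\to c$, $T\to c$, $a\to c$ and $y\to b$. Stage 1 finds $D_1=\{T,a,b,c\}$. Conditioning on all of $D_1$ would hide $y$, since $y\perp T\mid\{a,b,c\}$. Step 5 notices that $b\perp T\mid a$ and removes $a$, leaving $L_1=\{T,b,c\}$. In stage 2, the path $y\to b\leftarrow a\leftarrow T$ puts $y$ in $D_2$. Then Grow adds $a$ to $K$, Link records the pair $ya$, and the common neighbor $a$ leads to the pair $yb$.

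## 3. Theoretical results for the algorithm's correctness and optimality

**Theorem 1** *Let the distribution be Markov and faithful to a MAG $G$ whose Markov blankets have at most $\Delta$ nodes, and let all tests be answered correctly. For every $T$ and $k\ge1$, Algorithm 1 returns the subgraph of the PAG of $G$ induced by $D_k$. This set contains every node joined to $T$ by a path with fewer than $k$ colliders, so the output contains the depth $k$ local network. The algorithm does not need to know $\Delta$, and it performs at most*

$$2kn+O(\Delta n\log n+\Delta2^\Delta n)$$

*tests, with an absolute implied constant. If $G$ is a DAG, the arrowheads returned are exactly those that the completed partially directed graph (CPDAG) of $G$ has on these edges.*

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $4\le\Delta\le n/2$ and $1\le k\le n$. Consider an adaptive, possibly randomized algorithm that sees the distribution only through at most $q$ correctly answered tests. Suppose that, for every faithful DAG on $U$ with blankets of size at most $\Delta$, it returns the depth $k$ local network with probability at least $2/3$. Then*

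$$q\ge c\,n\,(k+\log n+\Delta2^\Delta).$$

*The same holds if the local network is taken from the CPDAG.*

The two bounds match up to a constant for each fixed $\Delta\ge4$, and also whenever $2^\Delta\ge\log_2 n$. Throughout the range of Theorem 2 they differ by a factor of at most $O(\log\log n)$.

Theorem 1 also has a global consequence. If blankets are bounded and $G$ is connected with radius $O(\log n)$, then $O(n\log n)$ tests recover the entire PAG.

## 4. Comparison with other algorithms

Table 1 lists worst-case numbers of tests. The node-by-node algorithms in the first three rows test each visited node against all the others. On a directed chain starting at $T$ no edge can be oriented, so they visit every node even for $k=1$. Their cost also grows with the size of the local network. In a complete binary tree with root $T$ and any orientation, exploring node by node to depth $\log_2n$ takes order $n^2$ tests, while Algorithm 1 takes $O(n\log n)$.

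| Algorithm | Model | Output | Tests |
|---|---|---|---|
| Zhou et al. (2010) | DAG | depth $k$ | $\Omega(n^2)$ |
| Wang et al. (2014) | DAG | depth 1 | $\Omega(n^2)$ |
| Li et al. (2026a) | MAG | depth 1 | $\Omega(n^2)$ |
| Akbari et al. (2021) | MAG | whole network | $\Theta(n^2)$ |
| Algorithm 1 | MAG | depth $k$ | $\Theta(n(k+\log n))$ |

Table 1: Worst-case numbers of tests for fixed $\Delta\ge4$ and $k\le n$.

On a particular input, a node-by-node algorithm may stop early and be cheaper. Alternating between the two algorithms costs at most twice the smaller number of tests.

Under σ-faithfulness, the independences of a cyclic model with latent variables are those of an acyclic one (Mooij and Claassen, 2020). In that setting, Theorem 1 therefore gives the local part of the output of the global FCI algorithm.

## 5. Conclusion

For faithful models with a fixed blanket bound $\Delta\ge4$, local discovery to depth $k\le n$ takes $\Theta(n(k+\log n))$ tests, with or without latent and selection variables. Like the theorem of Zhou et al., our results assume correct tests. Some of our conditioning sets are as large as those of total conditioning, and we make no claim about finite samples. We leave open whether the factor $\Delta$ in the term $\Delta n\log n$ is necessary.

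## Appendix

We first collect the known facts that we use. We then analyze Parts 1 and 2 of the algorithm in turn, and finally prove the lower bound.

### A.1 Known facts

A node $u$ is *anterior* to $v$ if $u=v$ or some path from $u$ to $v$ has a tail at the earlier end of every edge. Let $Ant(X)$ be the set of nodes anterior to a node of $X$. In an ancestral graph, an arrowhead at $u$ on an edge $uv$ means that $u$ is not anterior to $v$, and a node with an arrowhead has no undirected edge. Hence every node of a walk is anterior to an endpoint or a collider of the walk. Also, every node with an arrowhead is anterior to a sink, which is reached by following children. The words collider and non-collider always refer to interior positions.

**(F1)** A set $Z$ m-separates $x,y\notin Z$ if and only if it separates them in the following undirected graph on $A=Ant(Z\cup\{x,y\})$: two nodes are joined when $G[A]$ has a collider path between them (Richardson and Spirtes, 2002, Theorem 3.18). Consequently, $x\not\perp y\mid Z$ whenever some *walk* between them has its non-colliders outside $Z$ and its colliders in $A$.

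**(F2)** Nonadjacent nodes $x,y$ of a MAG are separated by $Ant(\{x,y\})\setminus\{x,y\}$. An ancestral graph is maximal if and only if no two nonadjacent nodes are joined by a collider path whose colliders are all ancestors of its endpoints (ibid., Section 4.2). Thus induced subgraphs of MAGs are MAGs. By (F1), nonadjacent $x,y$ are also separated by a subset of $MB(x)$, namely the neighbors of $x$ in the undirected graph on $Ant(\{x,y\})$.

**(F3)** A path $\theta,u_1,\dots,u_m,\beta,\gamma$ with $m\ge1$ is *discriminating* if $\theta,\gamma$ are nonadjacent and each $u_i$ is a collider and a parent of $\gamma$. Every separator of $\theta,\gamma$ contains all the $u_i$, and contains $\beta$ exactly when $\beta$ is a non-collider. Likewise, a separator of the ends of an unshielded triple contains the middle node exactly when that node is a non-collider (Ali et al., 2009).

**(F4)** Start from the skeleton of a MAG with circles at all ends. Apply R0 everywhere, and then apply R1–R10 until none applies. The result is the PAG (Zhang, 2008). The rules are stated in the proof of Lemma 6.

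**(F5)** If a PAG contains α ∗→ β ∘–∗ γ, then it contains α ∗→ γ (Zhang, 2008, Lemma A.1). Here ∗ stands for any mark.

### A.2 The three procedures

Let $M$ be the undirected graph joining each $x$ to the nodes of $MB(x)$.

**Lemma 1**

*(a) If $y\not\perp x\mid Z$ and $y\perp x\mid Z\cup\{w\}$, then $w$ is not a sink and $w\not\perp x\mid Z\cup\{y\}$.*

*(b) If $y\not\perp x\mid Z$, then $M$ has a path from $y$ to $x$ whose interior avoids $Z$. The converse holds if $Z\cup\{x,y\}$ contains every sink.*

*(c) Any two $M$-neighbors of a sink are adjacent in $M$.*

**Proof** (a) A path that connects $y$ and $x$ given $Z$ becomes blocked when $w$ is added, so $w$ is a non-collider on it. Its part from $w$ to $x$ is connecting given $Z\cup\{y\}$.

(b) The endpoints and non-colliders of a connecting path form the required path of $M$. Conversely, replace each edge of a path of $M$ by a collider path. The resulting walk has its non-colliders outside $Z$. Its colliders are anterior to sinks, so (F1) applies.

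(c) Joining the two collider paths at the sink gives a walk with only colliders, and this walk contains a collider path. ∎

In particular, $y\not\perp x\mid U$ exactly when $x\in MB(y)$.

**Lemma 2** *Throughout Part 1, $F\subseteq M$, the graph $F[K]$ is connected, $K\setminus\{T\}$ has no sink, and every node with an edge in $F$ lies in $N[K]$. Moreover:*

*(a) Link$(y)$ adds an edge at $y$ whenever $MB(y)\cap K\not\subseteq N(y)$, and uses $O(\Delta^2+\log n)$ tests.*

*(b) Each action of Step 3 terminates and enlarges $N(y)$. The loop of Grow is executed at most $n$ times in the whole run.*

**Proof** We check that each operation preserves the invariants.

In Link, the nodes $c_2,\dots,c_m$ are not sinks and each prefix is connected. By Lemma 1(b), test number $i$ reports dependence exactly when $MB(y)$ meets $\{c_1,\dots,c_i\}$. So the binary search finds an edge of $M$. There are at most $\Delta^2$ components, since $F[K]$ is connected and has degree at most $\Delta$. This proves (a).

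In Grow, the node $w$ lies outside $K$. By Lemma 1(a), it is not a sink and the recursive call meets its requirement. The set $Z\cup\{x,y\}$ grows strictly with the depth of recursion. Hence the depth is finite and no nested call chooses $w$ again.

When the recursive call returns, Lemma 1(b) shows that $MB(w)$ meets $K\cup\{x\}$. If it meets $K$, then $w$ has an $F$-neighbor in $K$ after Link. Otherwise $x\in MB(w)$ and $x\notin K$. As $x\ne T$ belongs to a candidate, it has an edge in $F$, and so it has an $F$-neighbor $u\in K$. Since $u\notin MB(w)$, Lemma 1(c) shows that $x$ is not a sink. The additions to $K$ and $F$ therefore preserve the invariants. Each execution of the loop chooses a different $w$, so there are at most $n$ executions.

The first action of Step 3 adds an edge of $M$. Either one of its ends is $T$ or both ends already have edges in $F$, so the invariants persist. In the second action, $x\notin MB(y)$. After Grow, Lemma 1(b) gives a node of $MB(y)\cap K$ outside $Z$, and hence outside the former $N(y)$. Either it joined $N(y)$ during Grow, or Link$(y)$ adds an edge. ∎

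### A.3 Correctness of Part 1

For now, let Step 3 range over all $y\in D_j$, including those in $Done$. We show after Lemma 5 that this changes nothing.

Put $A_j=Ant(D_j)$. A walk is *$j$-open* if it ends at $T$, its non-colliders are outside $L_j$, and its colliders are in $Ant(L_j)$. By (F1), a node $y\neq T$ lies in $D_{j+1}$ exactly when a $j$-open walk starts at $y$. An edge of $G$ is *seen* at stage $j$ if both ends are in $D_j$ and they are joined in $F$ after Step 3 of that stage.

**Lemma 3** *After Step 3 of stage $j$:*

*(a) If $y\in D_j$, $x\in MB(y)$ and $N(x)\cap N(y)\ne\emptyset$, then $x\in N(y)$. Hence a collider path from $y$ whose edges are all in $F$ ends in $N(y)$.*

*(b) Every edge of a $(j-1)$-open walk is seen.*

**Proof** (a) Otherwise the first action of Step 3 would still apply. The second sentence follows by induction along the path.

(b) Final segments of the walk are $(j-1)$-open, so all its nodes lie in $D_j$. List its first node, its non-colliders and its last node in order as $y=z_0,z_1,\dots,z_r=T$. We show that $z_1\in N[y]$ by induction on the length of the walk. Applied to final segments, the induction hypothesis gives $z_{i+1}\in N[z_i]$ for $i\ge1$.

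Suppose $z_1\notin N[y]$. Take the largest $m$ with $z_1,\dots,z_m\notin N[y]$, and put $x=z_m$. If $m=r$, then $x=T$. Otherwise $z_{m+1}\in N[y]\cap N[x]$, and it is a common neighbor because $x\notin N[y]$. In both cases $(y,x)$ is a candidate. By (F1), the part of the walk from $y$ to $x$ gives $y\not\perp x\mid L_{j-1}\cup N(y)$. So Step 3 has not finished, a contradiction.

Now let $v,v'$ be consecutive on the walk, and let $z$ be the first listed node after $v$. Then $z\in N[v]\cap N[v']$. If $z\in\{v,v'\}$, then $vv'\in F$ directly. Otherwise (a) gives $vv'\in F$. ∎

The next lemma shows that a single conditioning set exposes a whole layer.

**Lemma 4** *For every $j\ge1$ we have $D_{j-1}\subseteq D_j$, and:*

*(i) Every edge at a node of $A_{j-1}$ is seen at stage $j$.*

*(ii) Every edge with a tail at a node of $D_j$ is seen at stage $j$.*

*(iii) Every node of $A_j$ that has an arrowhead lies in $Ant(L_j)$, and a $j$-open walk starts at every node of $D_j\setminus\{T\}$.*

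*(iv) At every $x\in D_j\setminus A_{j-1}$ there starts a $j$-open walk whose first edge has an arrowhead at $x$.*

**Proof** We use induction on $j$. The inclusion is trivial for $j=1$ and otherwise follows from (iii) at stage $j-1$. Thus $L_{j-1}\subseteq L_j\subseteq D_j$, and seen edges remain seen.

(i) Let $e$ be an edge at $x\in A_{j-1}$ that was not seen earlier. Traverse $e$ toward $x$. Then follow an anterior path from $x$, possibly empty, up to its first node $x'$ in $D_{j-1}$. The interior nodes of this walk are non-colliders outside $D_{j-1}$.

If $j=1$, then $x'=T$ and the walk is $0$-open. If $j>1$, its last edge was not seen at stage $j-1$. By (i) and (ii) for that stage, $x'\notin A_{j-2}$ and the last edge has an arrowhead at $x'$. Append the walk from $x'$ given by (iv). The junction is a collider, and it lies in $Ant(L_{j-1})$ by (iii). In both cases Lemma 3(b) shows that $e$ is seen.

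(ii) Let the tail be at $x$. If $x\in D_{j-1}$, use (i). Otherwise $x\notin L_{j-1}$. Placing the edge in front of a $(j-1)$-open walk from $x$ then gives another such walk, and Lemma 3(b) applies.

(iii) By Lemma 1(a), no sink is ever removed from $L$. So $L_j$ contains all sinks in $D_j$. A node of $A_j$ with an arrowhead has a directed path, possibly empty, into $D_j$. By (ii), following children from there stays in $D_j$ and ends at a sink. This proves the first claim.

When Step 4 finishes with $y$, some path connects $y$ to $T$ given the current $L$, where $L_j\subseteq L\subseteq D_j$. Its non-colliders avoid $L_j$ and its colliders lie in $A_j$. By the first claim it is $j$-open.

(iv) A $(j-1)$-open walk from $x$ cannot begin with a tail at $x$. Otherwise $x$ would be anterior to a collider of the walk or to $T$, and so would lie in $A_{j-1}$. Thus $x$ has an arrowhead. By acyclicity, $x$ is anterior to no other node of $R=Ant(D_{j-1}\cup\{x\})$. By a second induction, on $|Ant(x)|$, we may assume (iv) for all other nodes of $(R\cap D_j)\setminus A_{j-1}$.

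Put $Z=N(x)\cap L_j\cap R$. Step 5 examined this set and removed none of its elements, so $x\not\perp T\mid L_{j-1}\cup Z$. Let $x=v_0,v_1,\dots,v_m=T$ be a connecting path. It lies in $R$, so its first edge has an arrowhead at $x$. Its colliders are in $Ant(L_j)$.

Let $i\ge1$ be the least index such that $v_i$ lies in $D_j$ and is not a collider belonging to $A_{j-1}$. The non-colliders before $v_i$ lie outside $D_j$, and hence outside $L_j$. We obtain the required walk in each of three cases.

- If $v_i=T$, take the path itself.
- If $v_i\notin L_j$, continue from $v_i$ with the walk given by (iii).
- If $v_i\notin A_{j-1}$ and $v_{i-1}v_i$ has an arrowhead at $v_i$, continue with the walk given by (iv).

In the last two cases, (iii) puts $v_i$ in $Ant(L_j)$ whenever it becomes a collider.

Suppose that none of the cases holds. Then $v_i\in L_j\setminus\{T\}$, and either $v_i\in A_{j-1}$ or $v_{i-1}v_i$ has a tail at $v_i$. Either way $v_i$ is a non-collider, and $v_{i-1}v_i$ is seen by (i) or (ii). Thus $v_{i-1}\in D_j$. If $i>1$, the choice of $i$ makes $v_{i-1}$ a collider in $A_{j-1}$, so the preceding edge is seen too. Continuing backward, we find that $v_0,\dots,v_i$ is a collider path with all its edges in $F$. Lemma 3(a) gives $v_i\in N(x)$. Then $v_i\in Z$ blocks the path, a contradiction. ∎

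**Lemma 5**

*(a) A path without colliders that starts in $D_{j-1}$ ends in $D_j$.*

*(b) If $N[y]\subseteq D_{j-1}$ at the end of stage $j$, then $N(y)=MB(y)$.*

**Proof** (a) The last node of the path that lies in $A_{j-1}$ belongs to $D_j$ by Lemma 4(i). The next edge, if there is one, is seen and has an arrowhead at its later end. All later edges are then directed forward, and Lemma 4(ii) applies to each in turn.

(b) Let $y=v_0,v_1,\dots$ be a collider path. If $v_i\in N[y]\subseteq D_{j-1}$, then $v_iv_{i+1}\in F$ by Lemma 4(i). By Lemma 3(a), $v_{i+1}\in N(y)$. Induction along the path completes the proof. ∎

Thus $N(y)=MB(y)$ for $y\in Done$. By Lemma 1(b), both tests of Step 3 would report independence for such a $y$. Omitting them does not affect the run.

### A.4 Correctness of Part 2

**Lemma 6** *Let $X\subseteq U$. Let $X'$ consist of $X$ and all nodes joined to $X$ by a path without colliders. If $S$ contains $X'$ and the blankets of its nodes, then the PAG $Q$ of $G[S]$ and the PAG $P$ of $G$ agree on all edges within $X$. Moreover, R0–R10 produce $Q$ when they are applied to the skeleton of $G[S]$ with separators from $G$.*

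**Proof** Separators enter the rules only through R0 and R4. By (F3), they serve there to read off whether a node is a collider, which is the same in $G$ and $G[S]$. So the rules produce $Q$, by (F2) and (F4). The same run is valid for every MAG equivalent to $G$. Hence each tail and arrowhead of $Q$ also appears in $P$.

Let $A$ be the set of nodes from which $X$ can be reached by a path of $Q$, possibly empty, with no arrowhead at the earlier end of any edge. We first show that $A\subseteq X'$. Take a shortest such path, and suppose that consecutive nodes $u,v,w$ on it have $u,w$ adjacent. By minimality, $Q$ contains w ∗→ u. If the mark at $u$ on $uv$ is a circle, (F5) gives w ∗→ v. If it is a tail, then in every MAG represented by $Q$, the node $u$ is anterior to $v$ but not to $w$. This again gives w ∗→ v. Both cases contradict the choice of the path. So all its triples are unshielded, and by R0 none is a collider in $G$.

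Therefore $S$ contains the blankets of all nodes of $A$. It follows that $Ant(A)=A$ in $G$, because a tail of $G$ is never an arrowhead of $Q$.

Now run the rules on the whole skeleton of $G$. We prove the following claim by induction over this run: *every arrowhead placed at a node of $A$, and every tail placed on an edge within $A$, appears in $Q$.* Since $X\subseteq A$, this proves the lemma.

Let $H$ be any MAG equivalent to $G[S]$. It suffices to show that the new mark holds in $H$. Earlier marks of the two kinds hold in $H$ by induction. Unshielded triples in $S$ have the same collider status in $H$ as in $G$. Below, a path or cycle is *uncovered* if all its consecutive triples are unshielded. A path is *potentially directed* if no edge has an arrowhead at its earlier end or a tail at its later end.

**R0** *orients unshielded colliders.* If the middle node is in $A$, the triple lies in $S$ and is a collider in $H$.

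**R1:** *α ∗→ β ∘–∗ γ with α, γ nonadjacent gives β → γ.* The claim concerns only the case $\gamma\in A$, and then $\beta\in A$. In $H$ the triple is a non-collider with an arrowhead at β, so β → γ.

**R2:** *α → β ∗→ γ or α ∗→ β → γ, together with α ∗–∘ γ, gives α ∗→ γ.* Let $\gamma\in A$. In the first case $Q$ contains β ∗→ γ. If $Q$ had a circle at γ on αγ, then (F5) would give β ∗→ α, although α → β in $G$. In the second case $\beta\in A$. In $H$, the node β is then anterior to γ but not to α, so γ is not anterior to α.

**R3:** *α ∗→ β ←∗ γ, α ∗–∘ θ ∘–∗ γ and θ ∗–∘ β, with α, γ nonadjacent, give θ ∗→ β.* Let $\beta\in A$, so that all four nodes are in $S$. In $H$, the non-collider θ is anterior to α or γ, while β is anterior to neither. So β is not anterior to θ.

**R4:** *on a discriminating path θ, …, α, β, γ with β ∘–∗ γ, orient β → γ if β is in the separator of θ and γ, and α ↔ β ↔ γ otherwise.* If $\gamma\in A$, the nodes between θ and β are in $A$. The path then lies in $S$ and is discriminating in $H$. By (F3), β has the same collider status in $H$ as in $G[S]$, so the same conclusion holds in $H$.

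If $\gamma\notin A$, the only new marks of concern are the arrowheads at $\beta\in A$ in the collider case. The path is then a collider path, so it lies in $MB(\beta)\cup\{\beta\}\subseteq S$. By (F3), every separator of θ and γ in $G[S]$, and hence in $H$, contains α and omits β. By (F2), α is anterior to $\{\theta,\gamma\}$ in $H$ and β is not. So β is anterior to neither α nor γ.

**R5** *makes every edge of an uncovered cycle of ∘–∘ edges undirected.* The cycle is undirected in $G$, so it lies in $A$ if it meets $A$. It has no collider in $H$. An arrowhead on it would therefore force a directed cycle.

**R6:** *α — β ∘–∗ γ gives a tail at β.* Here $\beta\in A$, so $\alpha\in A$. Then α — β holds in $H$, and β has no arrowhead.

**R7:** *α –∘ β ∘–∗ γ with α, γ nonadjacent gives a tail at β on βγ.* Again $\alpha\in A$, so $H$ has α — β or α → β. In the first case β has no arrowhead. In the second case the tail follows because the triple is a non-collider.

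**R8:** *α → β → γ or α –∘ β → γ, together with α ∘→ γ, gives α → γ.* All three nodes are in $A$, so α is anterior to γ in $H$.

**R9:** *α ∘→ γ becomes α → γ if there is an uncovered potentially directed path α, β, …, γ with β, γ nonadjacent.* The path has no collider in $G$, so it lies in $Ant(\{\alpha,\gamma\})\subseteq A$. The triple γ, α, β is also an unshielded non-collider. In $H$, an arrowhead at α on αγ would force the path to be directed from α to γ, which is impossible.

**R10:** *α ∘→ γ becomes α → γ if β → γ ← θ and there are uncovered potentially directed paths from α to β and to θ whose second nodes μ, ω are distinct and nonadjacent.* Here $\beta,\theta\in A$, and both paths lie in $A$ as for R9. In $H$ the triple μ, α, ω is a non-collider. An arrowhead at α on αγ would thus force one of the paths to be directed away from α. Then α would be anterior to γ, which is impossible. ∎

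**Proof of Theorem 1** A path with at most $k-1$ colliders splits into at most $k$ paths without colliders. If it starts at $T$, it ends in $D_k$ by Lemma 5(a).

A collider path from $y$ has at most $\Delta$ edges, since all its other nodes lie in $MB(y)$. Hence $y\in D_i$ implies $MB(y)\subseteq D_{i+\Delta}$, and $y$ enters $Done$ by stage $i+\Delta+1$. As $N[D_{k+1}]\subseteq D_{k+1+\Delta}$, Part 1 stops by stage $k+2\Delta+2$.

At that point $S$ consists of $D_{k+1}$ and its blankets, and $N(x)=MB(x)$ for all $x\in S$. By (F2) and Lemma 1(b), Step 7 finds the skeleton of $G[S]$ and valid separators. For $X=D_k$, Lemma 5(a) gives $X'\subseteq D_{k+1}$. Lemma 6 now shows that the output is correct.

We count the tests as follows.

- Steps 2 and 4 use at most $2n$ tests per stage, apart from removals.
- Each node is removed from $L$ at most once, so removals cost $O(n\log n)$ in total.
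- The other tests of Step 5 number at most $2^\Delta n$, and those of Step 7 at most $\Delta2^\Delta n$.
- In Step 3, a node $y$ is active in at most $\Delta+2$ stages, and $N(y)$ changes at most $\Delta$ times. There are at most $\Delta^2+1$ possible partners $x$. So checking candidates costs $O(\Delta^3n)$.
- By Lemma 2, there are at most $\Delta n$ actions and $n$ executions of the loop of Grow. Each costs $O(\Delta^2+\log n)$ tests, not counting nested loop executions.

The sum is $2kn+O(\Delta n\log n+\Delta2^\Delta n)$.

Finally, let $G$ be a DAG. An arrowhead of the PAG holds in all equivalent DAGs, so it is in the CPDAG. Conversely, the CPDAG arises from the v-structures by the first three rules of Meek (1995), and we use induction over their applications. The arguments for R0, R1 and R3 above show that v-structures and the first and third rules produce arrowheads of the PAG. The second rule orients $a\to c$ from $a\to b\to c$. The PAG has a circle or a tail at $b$ on $bc$, and (F5) or R2, respectively, gives a ∗→ c. ∎

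### A.5 The lower bound

**Proof of Theorem 2** We prove the three terms separately. Unused nodes are left isolated. The first bound gives $q=\Omega(n)$, so in the other two we may assume that $n\ge120$, and in the last that $k\ge5$.

The first two constructions share a frame. Take a path $T,s_1,\dots,s_m$, and attach a node $c_i$ to each $s_i$. Join $c_i$ to all nodes of a further set $W_i$. The *base* DAG is directed away from $T$ and has no v-structure. A *modified* DAG has a v-structure at some $c_i$, formed by two nodes of $W_i$, and its frame is directed away from $c_i$.

By R0 and R1, the edge $Ts_1$ has an arrowhead at $T$ in the PAG and the CPDAG of a modified DAG. It has none for the base DAG. Compare runs on the two DAGs with the same random choices. For each modified DAG, the run on the base DAG must perform a test that distinguishes them with probability at least $1/3$.

*The term $\Delta2^\Delta n$.* Let $m=\lfloor(n-1)/(\Delta+1)\rfloor$, and let each $W_i$ be a clique of size $\Delta-1$. Choose $i$, a pair $\{a,b\}\subseteq W_i$ and a set $Z\subseteq W_i\setminus\{a,b\}$. Order this clique as $Z,a,b$, followed by the rest of $W_i$ and then $c_i$. Direct everything else away from $c_i$. This DAG is equivalent to the base DAG. Deleting $a\to b$ gives a modified DAG, and all blankets have size at most $\Delta$.

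Only tests on the pair $\{a,b\}$ are affected by the deletion. Indeed, the other pairs in $W_i\cup\{c_i\}$ remain adjacent. A path leaving $W_i$ passes through $c_i$ as a non-collider, and its initial part can be replaced by a single edge into $c_i$. Paths between nodes outside $W_i$ are unchanged.

A separator of $a,b$ must contain $Z$. It must omit all other non-isolated nodes, since these are descendants of a common child. Different choices of $(i,\{a,b\},Z)$ are therefore distinguished by disjoint sets of tests. Hence

$$q\ge\frac m3\binom{\Delta-1}{2}2^{\Delta-3}=\Omega(\Delta2^\Delta n).$$

*The term $n\log n$.* Let $m=\lfloor(n-1)/4\rfloor$. For a permutation $\sigma$ of $\{1,\dots,m\}$, let $W_i$ consist of two nonadjacent nodes $a_i,b_{\sigma(i)}$. The skeleton is a tree, and blankets have size at most 3. In the modified DAG with $a_i\to c_i\leftarrow b_{\sigma(i)}$, only the path between these two leaves has a collider. So only tests on the pair $W_i$ distinguish it from the base DAG.

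On each base DAG, the expected number of pairs $W_i$ tested is thus at least $m/3$. As this number is at most $m$, it is at least $r=\lceil m/6\rceil$ with probability at least $1/5$. Fix random choices for which this happens for at least $m!/5$ permutations.

There are at most $2^q$ answer sequences. Each determines at most $q$ tested pairs, and at most $\binom qr(m-r)!\le2^q(m-r)!$ permutations use $r$ of these pairs. Therefore

$$4^q\ge \frac{m!}{5(m-r)!}\ge \frac{r!}{5},$$

and $q=\Omega(n\log n)$.

*The term $kn$.* Put $h=\min(k,\lfloor n/20\rfloor-1)$, so that $h\ge5$ and $h\ge k/40$. Consider all labelings of the alternating path

$$T=v_0\to v_1\leftarrow v_2\to v_3\leftarrow\cdots$$

with $h$ edges. There are at least $(0.95n)^h$ of them. They have different depth $k$ networks, and their blankets have size at most 4. A test $(x,y,Z)$ reports dependence exactly when $x,y$ are on the path and, among the nodes strictly between them, $Z$ contains precisely those of odd index.

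Fix random choices for which the algorithm succeeds on at least $2/3$ of these inputs. During a run, we keep a set of *revealed* directed edges, initially empty. Call a test *new* if it reports dependence and the segment from $x$ to $y$ contains an unrevealed edge. After a new test, we reveal the whole segment. The answer to any other test can be computed from the revealed edges. So the output is determined by the *record* of the run, which lists the positions of the new tests and their segments. Each record accounts for at most one successful input.

We bound the number of possible segments with $\ell\ge1$ unrevealed edges, given a test and the edges revealed before it. The revealed edges form disjoint subpaths. A segment is specified by:

- the parity of the index of $x$, with 2 choices;
- the direction in which it leaves the revealed subpath containing $x$, with at most 2 choices;
- the far end of its last unrevealed edge, which is $y$ or an end of the revealed subpath containing $y$, with at most 2 choices;
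- the far ends of its first $\ell-1$ unrevealed edges, in order.

Consider two successive entries of the last list, given the earlier ones. At most $n/20$ nodes touch revealed edges, so there are at most $n^2/10$ choices in which one of the two entries does. If neither does, they are adjacent interior nodes of the segment, with known and opposite parities. A specified one of them lies in $Z$ and the other does not, which leaves at most $|Z|(n-|Z|)\le n^2/4$ choices. The total is at most $(0.6n)^2$. Allowing $n$ choices for an unpaired entry, we obtain at most $14(0.6n)^{\ell-1}$ segments.

Give a record the weight $(0.8n)^{-t}$, where $t\le h$ is the number of edges it reveals. Each test multiplies the total weight of the partial records by at most

$$1+\sum_{\ell\ge1}\frac{14(0.6n)^{\ell-1}}{(0.8n)^\ell}=1+\frac{70}{n}.$$

Hence there are at most $(0.8n)^he^{70q/n}$ records. This number must be at least $\frac23(0.95n)^h$, so

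$$\frac{70q}{n}\ge h\ln\frac{0.95}{0.8}-\ln\frac32\ge\frac h6-0.41\ge\frac h{12}.$$

Thus $q=\Omega(kn)$. The largest of the three bounds is at least a third of their sum, which proves the theorem. ∎
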